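# The Privacy Cost of Local Aggregations in Multi-Tier Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-tier federated learning (FL), a subnet of trusted servers averages the models of its $n$ devices and adds differential privacy (DP) noise once, at its exit. Chen, Lin, Han and Brinton calibrate this noise to a sensitivity of order $1/n$. We show that local aggregations invalidate this bound, because they feed each device's update back to its neighbors. We compute the exact sensitivity for smooth losses and find that the benefit of every inner tier can vanish. We then determine how much can be recovered, from clipping alone, if servers may randomize their broadcasts with relative error $\rho$. Over long training in dimension $M$, a tier of sufficiently large fan-out $s$ divides the required noise by $s/R$, where $R=\min\{\rho^{-2},\sqrt M/\rho\}$, however often it aggregates. Two simple broadcast rules attain this, and a lower bound matches it up to a constant per tier. We also identify the optimal noise in two regimes of shorter training.

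## I. Introduction

Servers placed between devices and the cloud can do two jobs in FL. They keep nearby models close by averaging and broadcasting them between global rounds [3]. When trusted, they also reduce DP noise, since one device has a small share of a large average [4]. The M²FDP method of Chen et al. [1], [2] combines both. Its Lemma 1 bounds the sensitivity of a secure subnet by $2\eta KG/\prod_l s_l$, for $K$ steps of size $\eta$, gradient bound $G$ and fan-outs $s_l$. The advantage of trust in its convergence theorem comes from this product.

The two jobs interfere. After a broadcast, the updates of every recipient depend on every contributor's data. The proof in [1] discards these terms, and the tiers above average them as if they were unrelated. This leads to our question:

> ***How much privacy does a trusted tier provide when it also sends its aggregate back down?***

**Related Works:** Lower bounds for FL without a trusted cloud treat each silo as one party [5], so they do not see its internal feedback. Hardt et al. [6] bound the growth of perturbations under stochastic gradient descent (SGD), and the upper half of our Theorem 1 is their argument on a tree. Annamalai [7] and Cebere et al. [8] show that non-convex losses can preserve one record's trace through noisy iterations. Our lower bounds use a related idea, and one of them uses the tracing attack of [9], [10].

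Subsampling and Gaussian noise are known ways to obtain stability in total variation [11], and sensitivity in earth mover's distance appears in [12]. Our Proposition 1 is a variant of the sampled Gaussian analysis [13], [14]. To our knowledge, no earlier work determines the cost of feedback in a hierarchy, or whether it compounds across tiers.

**Main contributions:**

- We give two broadcast rules that limit feedback without any smoothness assumption. One of them is dimension-free (Sec. III).
- We compute the exact sensitivity of hierarchical SGD (Sec. IV-C). Lemma 1 of [1] is false as stated. With smooth per-record losses and the small step sizes of that paper's theorem, it is off by at most a factor $e-1$. In general it is off by a factor of order up to $n$.
- We prove matching bounds on the noise needed with the best broadcast rule (Sec. IV-D). The loss $R$ is paid once per tier, and these losses multiply.

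## II. Preliminaries and System Model

We first fix the privacy notions (Sec. II-A), the network (Sec. II-B) and the devices (Sec. II-C).

### A. Differential Privacy (DP)

Two inputs are *adjacent* if they differ at one device.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all events $E$.

Write $\kappa=\ln(1/\delta)$. Bounds on the Rényi divergence $D_\alpha$ add under adaptive composition. A bound $D_\alpha\le a$ for all adjacent pairs implies $(a+\kappa/(\alpha-1),\delta)$-DP [15].

For random vectors, $W_1(V,V')$ is the least value of $\mathbb E\|V-V'\|$ over couplings. Norms are Euclidean unless marked.

### B. Multi-Tier Network System Model

**System Architecture:** We study one secure subnet and number its tiers from the bottom, in the opposite order to [1]. Devices form tier $0$, inner servers form tiers $1,\dots,L-1$, and one *exit server* forms tier $L\ge2$. A tier-$l$ node has $s_l$ children and $n_l=s_1\cdots s_l$ devices. Put $n_0=1$ and $n=n_L$.

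We assume $s_l\ge2$ for $l<L$. Taking $s_L=1$ models a top server that both aggregates locally and releases.

**Threat Model:** Everyone in the subnet follows the protocol. The adversary sees all that leaves the exit server.

### C. Machine Learning Model

The model lies in $\mathbb R^M$. When called, a device receives a *context*, specified below, and returns a *report* in the unit ball. In clipped SGD, the report is the average of its gradients divided by $G$.

We allow the report to be any function of the context and fresh randomness. An *assignment* $\mathcal D$ gives such a function to each device. Privacy for all assignments therefore rests on clipping alone.

## III. Proposed Methodology

We describe the schedule (Sec. III-A), the broadcasts (Sec. III-B) and the privacy accounting (Sec. III-C).

### A. Model Training Timescales

A device call consists of $K_0$ SGD steps. A call of a tier-$l$ server consists of $K_l$ rounds, where $K_l\ge2$ for inner servers and $K_L=1$. It lasts $H_l=K_0\cdots K_l$ steps.

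The exit server is called $T$ times, each lasting $K=H_L$ steps. A tier-$l$ node is thus called $T_l=TK_{l+1}\cdots K_L$ times.

### B. Training and Aggregations

> **Algorithm 1: one call of a tier-$l$ server with context $z$**
>
> 1. Set $S_0=0$.
> 2. For $t=1,\dots,K_l$:
>    - Call each child $c$ with context $(z,t,B_1,\dots,B_{t-1})$, obtaining a report $V_{c,t}$.
>    - Set $S_t=S_{t-1}+\frac1{s_lK_l}\sum_cV_{c,t}$.
>    - If $l<L$, compute a broadcast $B_t$ that approximates $S_t$.
> 3. Report $S_{K_l}$. The exit server instead releases $S_1+\mathcal N(0,\sigma^2I_M)$.

The exit server's context is the list of global models so far. An SGD device starts each call from $w-\eta G\sum_{l=1}^{L-1}H_lB^{(l)}$. Here $w$ is the global model, and $B^{(l)}$ is the latest broadcast in the current call of its tier-$l$ ancestor, or zero if there is none. *Exact broadcasts*, $B_t=S_t$, give the secure subnets of [1].

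**Definition 2.** A *broadcast rule* computes $B_t$ from fresh randomness and the reports and broadcasts produced so far in the server's subtree during its current call. The rules are *$\rho$-faithful* if $\mathbb E\|B_t-S_t\|^2\le\rho^2$ for every assignment, server, context and round.

With faithful rules, a device's starting model is within $2\rho\eta KG$, in root mean square, of the exact hierarchical average of the same updates. At $\rho=1$, a server may broadcast zero. We use two rules.

**Sampling rule:** A call produces $N=n_lK_1\cdots K_l$ device reports. After each round, select each new one independently with probability $q=\min\{1,1/(\rho^2N)\}$ and have it forwarded. Let $B_t$ be the sum of the reports selected so far, divided by $qN$. The error is a martingale with second moment at most $(1-q)/(qN)\le\rho^2$.

**Gaussian rule:** Set $B_0=0$ and $B_t=B_{t-1}+S_t-S_{t-1}+\mathcal N\big(0,\frac{\rho^2}{MK_l}I_M\big)$. The error has second moment $t\rho^2/K_l\le\rho^2$.

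Both rules perturb only the downlink. The upward report remains an exact average.

### C. DP Mechanisms

Randomized broadcasts make large deviations rare without excluding them. We therefore calibrate noise to $W_1$.

**Proposition 1.** *Let $V,V'$ lie in the unit ball with $W_1(V,V')\le\lambda$, and let $Z\sim\mathcal N(0,I_M)$ be independent. If $\alpha\ge2$ and $\tau\ge4\alpha$, then*
$$D_\alpha(V+\tau Z\,\|\,V'+\tau Z)\le3\alpha\lambda^2/\tau^2 .$$

**Lemma 1.** *Let $0<\rho\le1$. For adjacent assignments and any common context, the reports of a tier-$j$ node, $j<L$, satisfy:*

- *$W_1\le2(1+\rho^{-2})^j/n_j$, if tiers $1,\dots,j$ use the sampling rule;*
- *$W_1\le2(6\sqrt M/\rho)^j/n_j$, if they use the Gaussian rule and have $s_l\ge6\sqrt M/\rho$.*

Neither bound depends on the numbers of rounds $K_l$.

## IV. Sensitivity and Noise Analysis

### A. Analysis Assumptions

**Assumption 1.** $0<\rho\le1$, $0<\epsilon\le1$ and $0<\delta\le(\epsilon/40)^2$.

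**Assumption 2.** Every inner tier has $s_l\ge6R$, where
$$R=\min\{\rho^{-2},\ \sqrt M/\rho\}.$$

The lower bounds do not need Assumption 2.

### B. Preliminary Quantities

Let $\sigma^*$ be the infimum of the $\sigma$ for which some $\rho$-faithful rules make the $T$ releases $(\epsilon,\delta)$-DP for all assignments. Define
$$\sigma_0=\frac{\sqrt{T\kappa}}{\epsilon n},\qquad \tilde n_j=\frac{n_j}{R^j}.$$
A sensitivity of order $1/n$ would justify noise of order $\sigma_0$. The number $\tilde n_j$ will be the effective size of a tier-$j$ subtree.

### C. Behavior of Exact Broadcasts

Here devices run SGD on $\beta$-smooth per-record losses, $\beta>0$, whose gradients have norm at most $G$. After step $k$, their models are mixed by a row-stochastic matrix $A_k$. The output is their average with weights $\pi$. This covers every tree and schedule in [1].

Let $\Delta$ be the largest change in the output over adjacent inputs, with the starting model and minibatch indices held fixed.

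**Theorem 1.** *For a device $i$, define $d^{0}=0$ and $d^{k}=A_k\phi(d^{k-1})$, where*
$$\phi(d)_i=d_i+2\eta G,\qquad \phi(d)_u=d_u+\eta\min\{\beta d_u,2G\}\quad(u\ne i).$$
*Then $\Delta=\max_i\pi^\top d^K$. This value is attained in dimension one with one record per device.*

**Corollary 1.** *For the network and schedule of Secs. II and III,*
$$\frac{2\eta KG}{n}<\Delta\le\min\Big\{\frac{2G}{\beta n}\big((1+\eta\beta)^K-1\big),\ \frac{2\eta KG}{s_L}\Big\}.$$
*Let $k_0=H_{L-2}\le K/2$, and let $k_1\ge0$ be the least integer with $(1+\eta\beta)^{k_1}\ge n_{L-1}/(\eta\beta k_0)$. Then*
$$\Delta\ge 2\eta G\,(K-k_0-k_1)/s_L .$$

The strict inequality contradicts Lemma 1 of [1]. If $\eta\beta K\le1$, multiplying that lemma's bound by $e-1$ repairs it. If instead $k_1\le K/4$, the sensitivity has order $\eta KG/s_L$ and all inner fan-outs disappear. The extremal runs are deterministic, so the first release really is a Gaussian shifted by $\Delta$.

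### D. Behavior of the Best Broadcast Rule

We now drop smoothness. For $0\le j<L$, put
$$\lambda_j=\max\Big\{\frac{2\cdot6^j}{\tilde n_j},\sqrt{\frac{8\kappa}{T_j}}\Big\},\qquad g_j=\prod_{l=1}^{j}C\max\Big\{1,\frac{s_l}R\Big\},\qquad C=5\cdot10^4.$$
The constants are not optimized.

**Theorem 2 (Achievability).** *Under Assumptions 1 and 2, suppose that $j=L-1$ or*
$$48\,\kappa M\,T_{j+1}\lambda_j^2\le(\epsilon\rho s_{j+1})^2.\tag{1}$$
*Then $\sigma^*\le6\lambda_jn_j\sigma_0$. To attain this, inner tiers above $j$ use the Gaussian rule. Tiers up to $j$ use the sampling rule if $R=\rho^{-2}$, and the Gaussian rule otherwise.*

**Theorem 3 (Converse).** *Under Assumption 1, the following hold.*

*(a) If $0\le j<L$ and $T_j\ge128g_j^2\kappa$, then $\sigma^*\ge n_j\sigma_0/(16g_j)$.*

*(b) Let $n'=n_{L-1}$. If $\rho\le1/12$, $\delta\le1/(72n')$ and $M\ge72n'^2\ln(200n')$, then for every $T\ge1$,*
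$$\sigma^*\ge\frac1{s_L\sqrt{8\ln(200n')}}.$$

Part (a) comes from a capture effect. A fraction of about $1/R$ of a server's children can place a bit in any faithful broadcast. The whole subtree can then repeat that bit to the tier above, so the fractions multiply.

Below, $\asymp$, $\lesssim$ and $\gtrsim$ hide factors $c^L$ for suitable absolute constants $c$.

**Corollary 2.** *Under Assumptions 1 and 2:*

1. ***Long training.*** *If $T\gtrsim\tilde n_{L-1}^2\kappa$, then in every dimension*
$$\sigma^*\asymp R^{L-1}\sigma_0=\frac{\sqrt{T\kappa}}{\epsilon s_L}\prod_{l=1}^{L-1}\frac{R}{s_l}.$$
2. ***Shorter training.*** *If $j<L-1$, $T_j\gtrsim\tilde n_j^2\kappa$ and $T_{j+1}\lesssim(\epsilon\rho s_{j+1}\tilde n_j)^2/(M\kappa)$, then $\sigma^*\asymp R^j\sigma_0$.*
3. ***High dimension.*** *Under the conditions of Theorem 3(b), for fixed $\epsilon$ and every $T$,*
$$\sigma^*\asymp 1/s_L+\rho^{-2(L-1)}\sigma_0$$
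*up to further factors polylogarithmic in $n$ and $1/\delta$.*

When $M\le\rho^{-2}$, the last condition in part 2 reads $T_{j+1}\lesssim\epsilon^2\tilde n_{j+1}^2/\kappa$. The ratio $\sigma^*/\sigma_0$ then rises in steps: a tier starts to cost a factor $R$ once its number of calls passes roughly the square of its effective size. The case $j=0$ recovers the $1/n$ scaling sought in [1].

In high dimension, a floor of about $1/s_L$ remains even for one release. Under the conditions of part 3, the inner tiers therefore save at most a factor of about $\sqrt T$, whatever their fan-outs.

## V. Numerical Evaluation

We report no training experiments. We evaluate Theorem 1 on the schedule used in [1], where a secure server with $s$ devices aggregates every 5 steps and releases after 20. The table gives $\Delta$ divided by the claimed bound $2\eta KG/s$.

| | $\eta\beta=0.05$ | $\eta\beta=0.2$ | $\eta\beta=1$ | $\eta\beta\ge5$ |
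|---|---|---|---|---|
| $s=5$ | 1.38 | 3.16 | 4 | 4 |
| $s=25$ | 1.47 | 5.91 | 17.08 | 19 |

In the last column, $\Delta=2\eta G(15+5/s)$. Growing the subnet from 5 to 25 devices then lowers its worst-case sensitivity by only 5%, against a claimed factor of five.

## VI. Conclusion

Local aggregation uses up part of the privacy that a trusted tier provides, and exact broadcasts can use up all of it. With broadcast error $\rho$, the optimal loss over long training is $\min\{\rho^{-2},\sqrt M/\rho\}$ per tier, up to a constant.

Theorem 3 concerns Gaussian releases and the rules of Definition 2, and its hard devices remember an earlier broadcast. It does not exclude better guarantees for plain SGD, or for servers that inspect raw data or keep state across calls. Short training at intermediate dimension also remains open.

## References

[1] E. Chen, F. P.-C. Lin, D.-J. Han, C. G. Brinton, "Differentially-private multi-tier federated learning," arXiv:2401.11592.

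[2] E. Chen, F. P.-C. Lin, D.-J. Han, C. G. Brinton, "Differentially-private multi-tier federated learning: A formal analysis and evaluation," arXiv:2502.02877.

[3] L. Liu, J. Zhang, S. H. Song, K. B. Letaief, "Client-edge-cloud hierarchical federated learning," ICC, 2020.

[4] V. Chandrasekaran et al., "Hierarchical federated learning with privacy," arXiv:2206.05209.

[5] A. Lowy, M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," arXiv:2106.09779.

[6] M. Hardt, B. Recht, Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," ICML, 2016.

[7] M. S. M. S. Annamalai, "It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss," AISec, 2024.

[8] T. Cebere, A. Bellet, N. Papernot, "Tighter privacy auditing of DP-SGD in the hidden state threat model," ICLR, 2025.

[9] M. Bun, J. Ullman, S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

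[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[11] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora, "Machine unlearning via algorithmic stability," COLT, 2021.

[12] N. Varma, Y. Yoshida, "Average sensitivity of graph algorithms," SODA, 2021.

[13] M. Abadi et al., "Deep learning with differential privacy," CCS, 2016.

[14] I. Mironov, K. Talwar, L. Zhang, "Rényi differential privacy of the sampled Gaussian mechanism," arXiv:1908.10530.

[15] I. Mironov, "Rényi differential privacy," CSF, 2017.

## Appendix

### Notation Used in the Proofs

For a fixed inner server at tier $l$, write $s=s_l$, $J=K_l$ and $J'=\lfloor J/2\rfloor$, so that $1/3\le J'/J\le1/2$. Its *first phase* is rounds $1,\dots,J'$, and its *second phase* is the rest.

For $y,d\ge0$, the standard Gaussian tail satisfies
$$\tfrac14e^{-y^2}\le\bar\Phi(y)\le e^{-y^2/2},\qquad\bar\Phi(y+d)\le e^{-yd}\,\bar\Phi(y).\tag{2}$$

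### A. Proofs of the Theorems and Corollaries

**Proof of Theorem 1.** Suppose the inputs differ at device $i$. Its two gradients differ by at most $2G$. At any other device, models at distance $d$ give gradients differing by at most $\min\{\beta d,2G\}$. Both $\phi$ and $A_k$ are monotone, so induction bounds the distance at device $u$ after step $k$ by $d^k_u$. Hence $\Delta\le\max_i\pi^\top d^K$.

For equality, start from $0\in\mathbb R$. Give every other device the loss with derivative $-\operatorname{sign}(w)\min\{\beta|w|,G\}$. Give device $i$ the loss $-Gw$ in one input and $Gw$ in the other. By induction, the two runs are exactly $d^k/2$ and $-d^k/2$. The losses can be flattened outside the visited interval to make them bounded below. ∎

**Proof of Corollary 1.** Aggregations preserve the sum $\Sigma_k$ of the entries of $d^k$, and $\Delta=\Sigma_K/n$. We have
$$\Sigma_{k-1}+2\eta G\le\Sigma_k\le(1+\eta\beta)\Sigma_{k-1}+2\eta G.$$
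The left inequality is strict after the first local aggregation. Also, at most $n_{L-1}$ entries are nonzero, and each is at most $2\eta KG$. These facts give the first display.

After step $k_0$, all $n_{L-1}$ entries in the affected subtree are at least $2\eta Gk_0/n_{L-1}$. Their minimum grows by a factor of at least $1+\eta\beta$ per step until it reaches $2G/\beta$, which takes at most $k_1$ steps. Each later step adds $2\eta Gn_{L-1}$ to the sum. ∎

**Proof of Theorem 2.** Set $\sigma=6\lambda_jn_j\sigma_0$. Let $v$ be the tier-$j$ node whose subtree contains the changed device. By Lemma 1, its reports have $W_1\le\lambda_j$ in every context.

*Reduction to noisy copies.* Consider the ancestor of $v$ at tier $l>j$. Each of its calls contains $N_l=T_j/T_l$ calls of $v$, and each report of $v$ enters its running sum with coefficient $n_j/(n_lN_l)$.

During one call, this ancestor draws Gaussian noise of total variance $\nu_l^2$ per coordinate, where $\nu_l^2=\rho^2/M$ for $l<L$ and $\nu_L=\sigma$. Split each round's noise equally among the calls of $v$ in that round. The ancestor's broadcasts or releases then depend on each report $V$ of $v$ only through
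$$V+\tau_lZ_l,\qquad\tau_l^2=\nu_l^2N_ln_l^2/n_j^2 ,$$
with independent standard Gaussians $Z_l$.

These copies can be generated from their sufficient statistic $V+\tau Z$, where $\tau^{-2}=\sum_{l>j}\tau_l^{-2}$. All other subtrees, and all future contexts of $v$, depend on $V$ only through those broadcasts and releases. The adversary's view is therefore a post-processing of $T_j$ adaptive observations of the form $V+\tau Z$.

*Accounting.* The $T_l$ are nonincreasing and inner fan-outs are at least 2. Hence (1) gives
$$\frac{T_j\lambda_j^2}{\tau^2}=\lambda_j^2\sum_{l>j}\frac{T_ln_j^2}{\nu_l^2n_l^2}\le\frac43\,\frac{\lambda_j^2T_{j+1}M}{\rho^2s_{j+1}^2}+\frac{\lambda_j^2Tn_j^2}{\sigma^2n^2}\le\frac{\epsilon^2}{18\kappa},$$
where the first of the two terms is absent if $j=L-1$.

Take $\alpha=1+2\kappa/\epsilon\in[2,3\kappa/\epsilon]$. Since $T_j\lambda_j^2\ge8\kappa$, we get $\tau\ge12\kappa/\epsilon\ge4\alpha$. Proposition 1 and composition give $D_\alpha\le3\alpha\epsilon^2/(18\kappa)\le\epsilon/2$. Finally, $\kappa/(\alpha-1)=\epsilon/2$. ∎

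**Proof of Theorem 3(a).** Fix faithful rules and a private noise level $\sigma$. Apply Lemma 2 below to one tier-$j$ node and a unit vector $e$, and let all other devices report zero.

Change its two assignments into each other one device at a time. Some adjacent pair $\mathcal D,\mathcal D'$ gives $\langle e,V\rangle$ means $\mu$ and $\mu'\le\mu-1/(2g_j)$. Under either assignment, the node's $T_j$ reports are i.i.d. and independent of the release noise.

Let $\bar V$ be their average along $e$. The sum of all releases along $e$ is
$$\frac{n_jT}{n}\bar V+\mathcal N(0,T\sigma^2).$$
By Hoeffding's inequality, $\bar V\ge\mu-1/(8g_j)$ under $\mathcal D$ and $\bar V\le\mu'+1/(8g_j)$ under $\mathcal D'$. Each bound fails with probability at most $e^{-T_j/(128g_j^2)}\le\delta$. Applying DP to threshold events gives, for every $x$,
$$\bar\Phi(x-d)\le e^\epsilon\bar\Phi(x)+5\delta,\qquad d=\frac{n_j\sqrt T}{4g_jn\sigma}.$$

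Suppose $d\ge d_0=4\epsilon/\sqrt\kappa$. Take $y=\sqrt\kappa/2$ and $x=y+d_0$. By (2),
$$5\delta\ge(1-e^{-\epsilon})\bar\Phi(y)\ge\epsilon\delta^{1/4}/8 .$$
This says $\delta^{3/4}\ge\epsilon/40$, contrary to Assumption 1. Hence $d<d_0$, which is the claim. ∎

**Proof of Theorem 3(b).** Use one tier-$(L-1)$ server, and let all other devices report zero. Draw $\theta$ uniformly from $[-1,1]^M$. Given $\theta$, draw independent $x_1,\dots,x_{n'}\in\{\pm1\}^M$ with independent coordinates and mean $\theta$. In the first phase, device $i$ reports $x_i/\sqrt M$.

*Tracing.* Let $\bar x$ be the average of the $x_i$, and let $\hat x$ be the projection of $(J/J')\sqrt M\,B_{J'}$ onto $[-1,1]^M$. Faithfulness gives $\mathbb E\|\hat x-\bar x\|^2\le9\rho^2M$.

Put $U=\sum_i(x_i-\theta)$. Laplace's rule gives $\mathbb E[\theta\mid x]=\sum_ix_i/(n'+2)$, so $\mathbb E[U\mid x]=2\mathbb E[\theta\mid x]$. Since $\hat x$ is independent of $\theta$ given $x$,
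$$\mathbb E\langle\hat x,U\rangle=\mathbb E\langle\bar x,U\rangle+2\mathbb E\langle\hat x-\bar x,\theta\rangle\ge\tfrac23M-2\sqrt3\,\rho M\ge M/3 .$$
Thus for some $i$, the score $\langle\hat x,x_i-\theta\rangle$ has mean at least $M/(3n')$. It is at most $2M$, so it reaches $M/(6n')$ with probability at least $1/(12n')$.

Define $\mathcal D$ by letting every device under the server report a fixed unit vector $e$ in the second phase if the score reaches this threshold, and $-e$ otherwise. Define $\mathcal D'$ by replacing device $i$'s first-phase vector with a fresh draw given $\theta$, leaving the test unchanged. Under $\mathcal D'$, $\hat x$ and $x_i$ are independent given $\theta$. By Hoeffding's inequality, the threshold is then reached with probability at most $e^{-M/(72n'^2)}\le1/(200n')$.

*Testing.* Let $S$ be the first-phase sum under $\mathcal D$, which is determined by $x$. The sum under $\mathcal D'$ is within $1/n'\le1/2$ of it. Consider the event that the first release along $e$ is at least $(\langle e,S\rangle+\frac12)/s_L$. Apply DP to each adjacent pair and average over the pairs:
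$$\frac1{24n'}\le e^\epsilon\Big(\frac1{200n'}+e^{-1/(8s_L^2\sigma^2)}\Big)+\frac1{72n'}.$$
As $\epsilon\le1$, this forces $e^{-1/(8s_L^2\sigma^2)}\ge1/(200n')$. ∎

**Proof of Corollary 2.** Assumption 2 gives $g_j=C^j\tilde n_j$. If $T_j\ge128g_j^2\kappa$, then $\lambda_j=2\cdot6^j/\tilde n_j$. If also $j=L-1$ or (1) holds, Theorems 2 and 3(a) give
$$\tfrac1{16}(R/C)^j\sigma_0\le\sigma^*\le12(6R)^j\sigma_0 .$$
This proves parts 1 and 2.

In part 3, $\sqrt M\ge s_1\ge6R$ forces $R=\rho^{-2}$. For every $T$, Theorem 2 gives
$$\sigma^*\le12(6R)^{L-1}\sigma_0+17\kappa/(\epsilon s_L).$$
Theorem 3(b) supplies the lower bound for the term $1/s_L$. If $T\ge128g_{L-1}^2\kappa$, Theorem 3(a) supplies the other term. Otherwise $R^{L-1}\sigma_0\le12C^{L-1}\kappa/(\epsilon s_L)$, so Theorem 3(b) covers that term too. ∎

### B. Lemmas and Auxiliary Results

**Proof of Proposition 1.** Divide by $\tau$, so that the vectors have norm at most $r=1/\tau\le1/(4\alpha)$. Integrals and function norms below use the standard Gaussian measure. Put $E_u(z)=e^{\langle u,z\rangle-\|u\|^2/2}$. The two densities are $p=\mathbb E E_{V/\tau}$ and $p'=\mathbb E E_{V'/\tau}$.

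For a unit vector $e$ and $\|u\|\le r\le1/8$, a Gaussian change of measure gives
$$\|\partial_eE_u\|_4^4=e^{6\|u\|^2}\,\mathbb E\big(\mathcal N(0,1)+3\langle e,u\rangle\big)^4\le4.3 .$$
Integrate along segments and use an optimal coupling and Minkowski's inequality. This gives $\|p-p'\|_4^2\le2.1\lambda^2r^2$.

By Jensen's inequality, $\int p^a\le e^{a(a-1)r^2/2}$ for $a\notin(0,1)$, and $\int p^a\le1$ otherwise. The same holds for $p'$. For $a\in\{-2,\,4(\alpha-2),\,4(1-\alpha)\}$, these integrals are at most $e^{1/2}$.

Taylor's theorem gives $y^\alpha\le1+\alpha(y-1)+\binom\alpha2(y-1)^2(1+y^{\alpha-2})$ for $y>0$. Substitute $y=p/p'$, integrate against $p'$, and apply Hölder's inequality:
$$\int p^\alpha p'^{\,1-\alpha}\le1+\binom\alpha2\|p-p'\|_4^2\Big(\|p'^{-1}\|_2+\|p^{\alpha-2}\|_4\|p'^{\,1-\alpha}\|_4\Big).$$
The bracket is at most $2e^{1/4}$, so the right side is at most $1+3\alpha(\alpha-1)\lambda^2r^2$. Take logarithms and divide by $\alpha-1$. ∎

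**Proof of Lemma 1.** Both parts use induction on the tier.

*Sampling rule.* We couple the two calls so that the expected fraction of differing device reports is at most $a_l$, starting from $a_0=1$.

While the server's broadcasts agree, run its unchanged children identically, couple the changed child inductively, and use the same selection bits. Each such round has at most $Na_{l-1}/(sJ)$ differing reports in expectation. The selection is independent of them, so one is selected with probability at most $qNa_{l-1}/(sJ)$.

The broadcasts therefore ever disagree with probability at most $a_{l-1}/(\rho^2s)$. Counting all reports after a disagreement as different, we may take $a_l=(1+\rho^{-2})a_{l-1}/s$. The node's report averages the device reports, so $W_1\le2a_l$.

*Gaussian rule.* Put $Q=\sqrt M/\rho\ge1$. Devices have $W_1\le2$. Suppose the changed child has $W_1\le\lambda$ in every context. We show that its parent has $W_1\le6Q\lambda/s$.

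Let $X_t=S_t-S_{t-1}$ and $Y_t=B_t-B_{t-1}$, with primes marking the second assignment. Given the earlier broadcasts, $sJY_t$ is the changed child's report, plus an independent term with the same law in both runs, plus Gaussian noise of deviation $\tau=s\sqrt J/Q\ge8$.

Proposition 1 with $\alpha=2$ bounds each round's Kullback–Leibler divergence by $6\lambda^2/\tau^2$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(Y,Y')\le\sqrt3\,Q\lambda/s.\tag{3}$$

Given the whole sequence $Y=y$, the $X_t$ are independent, because later rounds see $X_t$ only through $Y_t$. Let $P_{t,y}$ and $P'_{t,y}$ be their conditional laws in the two runs. These depend only on $y_1,\dots,y_t$. Since reports lie in the unit ball,
$$W_1(S_J,S'_J)\le2\,\mathrm{TV}(Y,Y')+\sum_t\mathbb E\,W_1(P_{t,Y},P'_{t,Y}).\tag{4}$$

To bound one summand, fix the history before round $t$. Couple the increments so that $\mathbb E\|X_t-X_t'\|\le\lambda/(sJ)$. Then couple the shifted Gaussians maximally, which gives $\Pr[Y_t\ne Y'_t]\le\lambda/(2\tau)$.

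By Kantorovich duality, for each value $y$ of $Y_t$ there is a 1-Lipschitz $f_y$ with $f_y(0)=0$ that attains the distance between the conditional laws. Let $\psi(y)=\mathbb E[f_y(X'_t)\mid Y'_t=y]$. Both $f_y$ and $\psi$ are bounded by $1/J$ on the relevant supports. The summand equals
$$\mathbb E\big[f_{Y_t}(X_t)-f_{Y'_t}(X'_t)\big]+\mathbb E\big[\psi(Y'_t)-\psi(Y_t)\big]\le\frac\lambda{sJ}+\frac4J\cdot\frac\lambda{2\tau}.$$
With (3) and (4), this gives $W_1(S_J,S_J')\le(2\sqrt3+1+\sqrt2)\,Q\lambda/s\le6Q\lambda/s$. ∎

**Lemma 2 (Capturing a subtree).** *Fix $\rho$-faithful rules, a tier-$j$ node $v$ with $j<L$, and a unit vector $e$. There are assignments $\mathcal D^\pm$ of its subtree that differ at no more than $g_j$ devices, ignore the context passed to $v$, and give reports with*
$$\langle e,\mathbb EV^+-\mathbb EV^-\rangle\ge1/2 .$$

**Proof.** A device simply reports $\pm e$. For a server, let $b=\lceil10^4\max\{1,s/R\}\rceil$. If $s<4b$, give every child its inductive pair for $e$ in every round. At most $4b\,g_{j-1}\le g_j$ devices differ, and the gap is preserved.

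Suppose now that $s\ge4b$, and put $m=\min\{M,\lfloor s/b\rfloor\}$. Then
$$mb^2\ge5000\rho^2s^2.\tag{5}$$
For $m=M$, this follows from $R\le\sqrt M/\rho$. Otherwise it follows from $m\ge s/(2b)$ and $R\le\rho^{-2}$.

*First phase.* Choose $m$ disjoint groups of $b$ children. Given signs $\xi\in\{\pm1\}^m$, each child in group $i$ uses its inductive assignment with sign $\xi_i$ for the $i$-th coordinate vector. The remaining devices report zero.

The child calls in this phase are independent. Write $S=S_{J'}$ and $B=B_{J'}$. For each $\xi$,
$$\mathbb E\|S-\mathbb ES\|^2\le\frac{mbJ'}{s^2J^2}\le\frac{mb}{4s^2},\qquad\text{so}\qquad\mathbb E\|B-\mathbb ES\|^2\le2\rho^2+\frac{mb}{2s^2}.$$
Average over $\xi$ and the $m$ coordinates. For some coordinate $i$ and some choice of the other signs,
$$\sum_{\xi_i=\pm1}\mathbb E\big(B[i]-\mathbb ES[i]\big)^2\le\frac{4\rho^2}m+\frac b{s^2}.$$

Fix these choices. Flipping $\xi_i$ from $-1$ to $+1$ raises $\mathbb ES[i]$ by at least $J'b/(2sJ)\ge b/(6s)$. Let $\hat\xi=\pm1$ according to whether $B[i]$ exceeds the midpoint of the two means. By Chebyshev's inequality and (5), its two error probabilities satisfy
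$$p_++p_-\le\frac{576\rho^2s^2}{mb^2}+\frac{144}b\le\frac14 .$$

*Second phase.* Every device under $v$ reads $B$ from its context and reports $\hat\xi e$. This choice cannot affect the law of $B$, which was computed earlier.

Let $\mathcal D^\pm$ be the resulting assignments for $\xi_i=\pm1$. They differ only within group $i$, at no more than $b\,g_{j-1}\le g_j$ devices. The second phase contributes at least $1-p_+-p_-\ge3/4$ to the gap along $e$. The first phase changes that gap by at most $2bJ'/(sJ)\le1/4$. The gap is therefore at least $1/2$. ∎
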